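\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FN}{\mathcal{F}^{\mathrm N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\best}{\tilde\pi^*}

\title{Minimax-Optimal Fast Rates for Contextual Linear Optimization under Partial Feedback}
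\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual linear optimization with bandit or semi-bandit feedback, policies are evaluated through two estimated nuisance functions: the mean cost vector and the design matrix of the logging policy. Hu, Kallus, Mao, and Wu bound the regret of induced empirical risk minimization (IERM) by a misspecification term, a statistical term, and the product of the two nuisance errors. A margin condition with exponent $\alpha$ accelerates their statistical term but not their nuisance term. We show that it can accelerate both. For nuisance classes with entropy exponents $\rho\le\rho'$, we replace the nuisance term $n^{-1/(2+\rho)-1/(2+\rho')}$ by $n^{-(1+\alpha)/(q+\alpha)}$, where $q=\max\{1+\rho/2,\ \rho(2+\rho')/(\rho+\rho')\}$, and we prove a matching lower bound. A logarithmic factor appears when $\rho=2$. In particular, the full-feedback rate is attainable whenever one nuisance class has exponent at most two, even if the other is unrestricted. The policy class may be misspecified. Our main tool is a regression estimator that is accurate on all subpopulations simultaneously. We also show that IERM with least-squares nuisances does not attain these rates.
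\end{abstract}

\section{Introduction}

Contextual linear optimization (CLO) asks for a decision in a polytope that minimizes a random linear cost, given features observed beforehand. A routing platform, for instance, picks a path after seeing the weather and the time of day. Its records usually show only the total travel time of each route that was driven (bandit feedback), or the times on the edges of that route (semi-bandit feedback). To compare routing policies from such records, one estimates the mean cost vector $f^*$ and a design matrix $\Sigma^*$ that describes how past routes were chosen.

\citet{hkmw} combine these two nuisance estimates into a doubly robust score and minimize the resulting cost estimate over a policy class. They call this induced empirical risk minimization (IERM). Under a margin condition with exponent $\alpha$, their main theorem gives
\begin{equation}\label{eq:old}
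\Reg(\hat\pi)=O\Big(\Reg(\best)+\tilde r^{\frac{2+2\alpha}{2+\alpha}}+\chi_f\chi_\Sigma\Big).
\end{equation}
Here $\best$ is the best policy in the class, $\tilde r$ is a critical radius, and $\chi_f,\chi_\Sigma$ are the root-mean-squared errors of the nuisance estimates. When $\tilde r\approx n^{-1/2}$, the second term approaches $1/n$ as $\alpha$ grows. The third term does not depend on $\alpha$. If both nuisances converge at the familiar rate $n^{-1/4}$, then \eqref{eq:old} is of order $n^{-1/2}$ however favorable the margin is.

This loss can be avoided. Under a margin condition, two good policies disagree only on a small subpopulation, and only the nuisance errors on that subpopulation matter. A mean-squared error bound allows all of the error to sit exactly there. We construct nuisance estimates whose errors cannot concentrate in this way. Our contributions are as follows.

\begin{itemize}
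\item \textbf{Nuisance Estimates That Are Accurate on Every Subpopulation.} We give a single estimator whose error on each set of $k$ contexts obeys the usual nonparametric rate for sample size $k$. We then calibrate the harder nuisance on the disagreement set of each pair of policies, at a resolution matched to the size of that set.

\item \textbf{A Faster Regret Bound under Misspecification.} Theorem~\ref{thm:main} replaces $\chi_f\chi_\Sigma$ by a term of order $n^{-(1+\alpha)/(q+\alpha)}$, with $q$ as in the abstract. This is polynomially smaller whenever $\alpha>0$ or the two classes have different exponents. The new exponent tends to one as $\alpha$ grows, even for very slowly learnable nuisances. Table~\ref{tab} gives examples. The coefficient of $\Reg(\best)$ is one for every $\alpha$.

\item \textbf{Matching Lower Bounds.} Theorem~\ref{thm:lower} shows that no algorithm has a better worst-case exponent, for any margin and any pair of entropy exponents. Proposition~\ref{prop:ls} shows that least-squares IERM can incur the full product $\chi_f\chi_\Sigma$. A sharper analysis of that method therefore could not give our result.
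\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{cccccc}
\toprule
$\alpha$ & $\rho_f$ & $\rho_\Sigma$ & Bound \eqref{eq:old} & Cost model alone & This paper\\
\midrule
1 & 2 & 2 & $n^{-1/2}$ & $n^{-2/5}$ & $n^{-2/3}$\\
1 & 1 & $\infty$ & $n^{-1/3}$ & $n^{-1/2}$ & $n^{-2/3}$\\
1 & $\infty$ & 1 & $n^{-1/3}$ & $1$ & $n^{-2/3}$\\
1 & 6 & 6 & $n^{-1/4}$ & $n^{-2/9}$ & $n^{-2/5}$\\
4 & 6 & 6 & $n^{-1/4}$ & $n^{-5/12}$ & $n^{-5/8}$\\
\bottomrule
\end{tabular}
\caption{Regret, up to logarithms, for a well-specified policy class of finite Natarajan dimension. The entropy exponents of the cost and design classes are $\rho_f$ and $\rho_\Sigma$, and $\infty$ means no model. The fifth column is the rate $n^{-(1+\alpha)/(2+\rho_f+\alpha)}$ of \citet{at} for classification.}
\label{tab}
\end{table}

\paragraph{Paper Organization.}
Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} contains the upper and lower bounds. Section~\ref{sec:ext} treats the IERM procedure and critical radius of \citet{hkmw} with only the nuisance estimators changed. Section~\ref{sec:conc} concludes, and the appendix contains the remaining proofs.

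\section{Related Literature}\label{sec:lit}

\subsubsection*{Contextual Linear Optimization and Fast Rates}
\citet{eg} introduced the smart predict-then-optimize framework, and \citet{hkm} proved margin-dependent rates under full feedback. \citet{hkmw}, the closest work to ours, extended those rates to partial feedback and misspecified classes. \citet{wbg} study fast rates for greedy policies with continuous actions. In classification, \citet{at} obtain fast rates from entropy or pointwise accuracy of the regression function. \citet{lecue} proves oracle inequalities with leading constant one and a cross term like ours, and \citet{hwx} remove the logarithm from the rate for VC classes. We do not attempt to remove logarithms from the statistical term.

\subsubsection*{Off-policy Learning with Estimated Nuisances}
Regret bounds with estimated nuisances appear in \citet{kt}, \citet{aw}, \citet{zaw}, \citet{cdls}, and \citet{fs}. These analyses take nuisance error rates as given, and some obtain faster rates by assuming accuracy in norms stronger than $L_2$. \citet{sjws} obtain fast rates for two actions with abstention under an $L_4$-type product condition. Under a hard margin, they also refit a treatment-effect estimator on a single abstention region, which is a precedent for our use of local sample sizes. We derive local accuracy on all regions from entropy alone, and determine the optimal rate for every margin exponent.

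\subsubsection*{Balancing, Calibration, and Minimax Lower Bounds}
Choosing weights to balance a function class is an established idea \citep{kallus,hw}, as is calibrating an outcome model against a class of weights \citep{kim}. \citet{gycf} and \citet{gu} show that adversarial calibration can beat the product rate for scalar semiparametric targets, and \citet{hs} study the corresponding minimax risk. Our calibration step belongs to this line of work, and we do not claim the gain from unequal nuisance complexities as a new phenomenon. What we add is localization: a single set of scores evaluates every pair of policies with an error governed by the size of their disagreement set.

Our initial estimator combines the minimum-distance method of \citet{yatracos} with multiscale residual tests \citep{nemirovski}. Its guarantee resembles multi-group learning \citep{th}, but needs no class of groups. The lower bound perturbs both nuisances together, as in \citet{robins} and \citet{bkw}.

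\section{Contextual Linear Optimization with Partial Feedback}\label{sec:problem}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\Z\subset\mathbb R^d$ be a polytope whose vertices $\Z^\angle$ have norm at most $B$. The context is $X\in\X$, the cost vector satisfies $\|Y\|\le1$, and $f^*(x)=\E[Y\mid X=x]$. A policy $\pi:\X\to\Z$ has regret
\[
\Reg(\pi)=\E\big[f^*(X)^\top(\pi(X)-\pi^*(X))\big],\qquad \pi^*(x)\in\arg\min_{z\in\Z^\angle}f^*(x)^\top z .
\]
We are given a class $\Pi$ of vertex-valued policies, such as the plug-in policies induced by a class of cost predictors. Let $\best$ minimize regret over $\Pi$. We do not assume $\pi^*\in\Pi$. All suprema and selections are assumed measurable.

\subsection{Background: Feedback and Doubly Robust Scores}
We observe $n$ independent copies of $O=(X,M,U)$, where $M$ is a symmetric positive semidefinite matrix, $\|M\|\le1$, and $U=MY$. With $Z\in\Z$ denoting the logged decision, this covers both kinds of feedback.
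\begin{itemize}
\item \emph{Bandit feedback.} We see $C=Z^\top Y$, and take $M=ZZ^\top/B^2$ and $U=ZC/B^2$. We work in orthonormal coordinates on $\mathrm{span}(\Z)$, since projecting $Y$ onto this space changes no cost. Rank-deficient problems such as shortest paths are thus included.
\item \emph{Semi-bandit feedback.} The vector $Z$ is binary and we see $Y_j$ when $Z_j=1$. We take $M=\mathrm{diag}(Z)/B$, after deleting coordinates that no feasible decision uses.
\end{itemize}

\begin{assumption}[Ignorability and Coverage]\label{a:dgp}
We have $\E[U\mid X,M]=Mf^*(X)$. Moreover, $\Sigma^*(x):=\E[M\mid X=x]\succeq\lambda I$ for all $x$ and some $\lambda\in(0,1]$.
\end{assumption}

The first condition holds if $Z$ and $Y$ are independent given $X$. The second is a uniform version of the coverage condition of \citet{hkmw}, and it supplies the bound on scores that they assume separately. Their doubly robust score is, in our notation,
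\begin{equation}\label{eq:dr}
\theta(O;f,\Sigma)=f(X)+\Sigma(X)^{-1}\big(U-Mf(X)\big).
\end{equation}
For fixed $f$ and $\Sigma$, its conditional bias is
\begin{equation}\label{eq:bias}
\E[\theta(O;f,\Sigma)\mid X]-f^*(X)=\Sigma(X)^{-1}\big(\Sigma(X)-\Sigma^*(X)\big)\big(f(X)-f^*(X)\big).
\end{equation}

\subsection{Our Main Problem: Learning with Nonparametric Nuisance Classes}

\begin{assumption}[Nuisance Classes]\label{a:class}
We know classes $\FN\ni f^*$ and $\Sc\ni\Sigma^*$ whose members have norm at most one at every $x$. Members of $\Sc$ are symmetric and satisfy $\Sigma(x)\succeq\lambda I$. There are $A\ge1$ and $\rho_f,\rho_\Sigma\in(0,\infty]$, not both infinite, with the following property. For all $x_1,\dots,x_n$ and $t\in(0,1]$, the two classes have $t$-covers in the metric $\max_i\|h(x_i)-h'(x_i)\|$ of log-cardinality at most $At^{-\rho_f}$ and $At^{-\rho_\Sigma}$, respectively. An infinite exponent imposes no covering condition.
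\end{assumption}

For example, $s$-H\"older classes on $[0,1]^{d_x}$ have exponent $d_x/s$. No density is assumed for $X$, and $A$ may depend on $n$. Cover elements need not belong to the class. We may assume that each has norm at most one pointwise and lies within $t$ of a class member.

For fixed $A$, the best mean-squared guarantees available under such entropy bounds are $\chi_f\asymp n^{-1/(2+\rho_f)}$ and $\chi_\Sigma\asymp n^{-1/(2+\rho_\Sigma)}$ \citep{yb}. We use these values when comparing with \eqref{eq:old}. Define
\[
\rho=\min(\rho_f,\rho_\Sigma),\qquad \rho'=\max(\rho_f,\rho_\Sigma),\qquad a=\frac1{2+\rho},\qquad a'=\frac1{2+\rho'},
\]
\begin{equation}\label{eq:q}
\frac1q=\begin{cases}2a,&\rho\le2,\\ a'+(1-2a')/\rho,&\rho>2,\end{cases}
\qquad
\bar A=\begin{cases}A,&\rho\ne2,\\ A\log^2(en),&\rho=2.\end{cases}
\end{equation}
This is the $q$ of the abstract. Since $a'\le a=(1-2a)/\rho$,
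\begin{equation}\label{eq:qfacts}
a+a'\le 1/q\le 2a<1 .
\end{equation}
The first inequality is strict when $\rho<\rho'$. Also, $q\le2$ if and only if $\rho\le2$.

\begin{definition}[Entropy Radius]\label{def:r}
A number $r>0$ is an entropy radius of $\Pi$ if $L:=nr^2\ge1$ and the following holds. For any $2n$ contexts, there is $\Pi_0\subseteq\Pi$ with $|\Pi_0|\le e^L$ such that each $\pi\in\Pi$ differs from some member of $\Pi_0$ on at most $L$ of them.
\end{definition}

Any larger number is also an entropy radius. If $\Pi$ has Natarajan dimension $\eta\ge1$, then $nr^2\ge\eta\log(2n|\Z^\angle|^2)$ suffices by Natarajan's lemma \citep[Lemma 29.4]{ssbd}. Up to logarithms, this is the order that \citet{hkmw} obtain for $\tilde r$.

\section{Induced Empirical Risk Minimization with Locally Calibrated Scores}\label{sec:method}

Fix an entropy radius $r$ and put $L=nr^2$. Assign each index independently and uniformly to one of three folds $I_1,I_2,I_3$. We write $h_i=h(X_i)$, and call $t$ dyadic if $t\in\{1,\frac12,\frac14,\dots\}$. All covers are chosen from the $n$ contexts alone. The symbol $\lesssim$ hides constants that depend only on $\lambda,\rho_f,\rho_\Sigma$ and the margin parameters $\alpha,\gamma$ introduced below.

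\subsection{Initial Estimation of the Nuisance Functions}
Let $\Hc$ be either nuisance class, with true member $h^*$, exponent $\varrho$, and covers $\Nc_t$. If $\varrho=\infty$, take $\hat h$ to be any fixed member. Otherwise, put
\[
(Q_i,R_i)=\ind\{i\in I_1\}\,(M_i,U_i)\ \text{ for }\FN,\qquad
(Q_i,R_i)=\ind\{i\in I_1\}\,(\mathrm{Id},M_i)\ \text{ for }\Sc .
\]
In both cases $R_i-Q_ih_i^*$ has mean zero given the contexts. For dyadic $t$ and $g,g'\in\Nc_t$, define a \emph{test at scale $t$} by
\[
\phi_i=\frac{g_i-g_i'}{\|g_i-g_i'\|}\ \text{ if }\|g_i-g_i'\|>\frac{9t}{\lambda},\qquad \phi_i=0\ \text{ otherwise}.
\]
Let $m(\phi)$ count the nonzero entries of $\phi$, and let $L_t=At^{-\varrho}+L$. We choose $\hat h\in\Hc$ to minimize, up to an additive error of one,
\begin{equation}\label{eq:pilot}
\sup_{t\text{ dyadic}}\ \max_{\phi\ne0\text{ at scale }t}\ \frac{\big|\sum_{i=1}^n\langle\phi_i,R_i-Q_ih_i\rangle\big|}{\sqrt{m(\phi)L_t}} ,
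\end{equation}
where an empty maximum is zero.

\begin{lemma}[Accuracy on Every Subset]\label{lem:pilot}
Suppose Assumptions~\ref{a:dgp} and~\ref{a:class} hold. Given the contexts, with probability at least $1-e^{-L}$, for all $k\ge1$ and all $J\subseteq[n]$ of size $k$,
\[
\sum_{i\in J}\|\hat h_i-h_i^*\|^{\ell}\lesssim k\,(A/k)^{\ell/(2+\varrho)}+\sqrt{kL},\qquad \ell=1,2 .
\]
\end{lemma}

The set $J$ may depend on the data. We denote the two estimates by $\hat f$ and $\hat\Sigma$, and put $\hat W_i=\hat\Sigma_i^{-1}$ and $W_i^*=(\Sigma_i^*)^{-1}$.

\subsection{Sample Estimation of Policy Cost Differences}
Take $\Pi_0$ from Definition~\ref{def:r} for the observed contexts, padded arbitrarily to $2n$ points. A \emph{contrast} is an array $v_i=(\pi(X_i)-\pi'(X_i))/(2B)$ with $\pi,\pi'\in\Pi_0$. Write $J_v$ for its support, $k_v=|J_v|$, and $\|h\|_v^2=\sum_{i\in J_v}\|h_i\|^2$. Let $\Vc$ be the set of contrasts with $k_v>A$, so that $|\Vc|\le e^{2L}$. Define the target error and the resolution
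\[
\psi(k)=\bar A^{1/q}k^{1-1/q}+\sqrt{kL},\qquad
t_v=\text{the largest dyadic number at most }(A/k_v)^{1/q-a'} .
\]

From now on, $\Hc$ is the simpler class, with exponent $\rho$. We keep its estimate $\hat h$. We adjust the values of the other nuisance on $I_3$, which we call $y=(y_i)_{i\in I_3}$, starting from their initial values $\hat y$.

\emph{Case I: $\rho_f\le\rho_\Sigma$.} Here $\Hc=\FN$ and $\hat y=\hat W$. Each $y_i$ ranges over matrices of operator norm at most $1/\lambda$. Set
\[
T_v(y,h)=\sum_{i\in I_3}v_i^\top(I-y_iM_i)(\hat f_i-h_i).
\]

\emph{Case II: $\rho_\Sigma<\rho_f$.} Here $\Hc=\Sc$ and $\hat y=\hat f$. Each $y_i$ ranges over the unit ball. Set
\[
T_v(y,h)=\sum_{i\in I_3}v_i^\top(I-\hat W_ih_i)y_i-\sum_{i\in I_2}v_i^\top(I-\hat W_ih_i)\hat W_iU_i .
\]

In either case, let $\tilde y$ minimize the convex function
\begin{equation}\label{eq:cal}
\max_{v\in\Vc}\ \max\Bigg\{\frac{t_v\sum_{i\in J_v\cap I_3}\|y_i-\hat y_i\|}{\psi(k_v)},\ \ \max_{h\in\Nc_{t_v}}\frac{|T_v(y,h)|}{\psi(k_v)+\|h-\hat h\|_v^2}\Bigg\},
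\end{equation}
with $\tilde y=\hat y$ if $\Vc$ is empty. The score of $i\in I_3$ is
\[
\theta_i=\hat f_i+\tilde y_i(U_i-M_i\hat f_i)\ \text{ in Case I},\qquad
\theta_i=\tilde y_i+\hat W_i(U_i-M_i\tilde y_i)\ \text{ in Case II}.
\]
Rotating the three folds cyclically gives each observation one score, with $\|\theta_i\|\le1+2/\lambda$.

\begin{proposition}[Local Evaluation Error]\label{prop:eval}
Under Assumptions~\ref{a:dgp} and~\ref{a:class}, the following holds with probability at least $1-15e^{-L}$. For all $k$ and all $\pi,\pi'\in\Pi$ that differ on $k$ of the observed contexts,
\[
\Big|\sum_{i=1}^n(\theta_i-f_i^*)^\top\big(\pi(X_i)-\pi'(X_i)\big)\Big|\lesssim B\,\psi(k+L).
\]
\end{proposition}

Finally, we run IERM with these scores:
\begin{equation}\label{eq:ierm}
\hat\pi\in\arg\min_{\pi\in\Pi}\ \frac1n\sum_{i=1}^n\theta_i^\top\pi(X_i).
\end{equation}

\begin{remark}[Inputs and Computation]
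The method uses the classes, their entropy parameters, $\lambda$, and $r$. It does not use the margin parameters or $\Reg(\best)$. Problems \eqref{eq:pilot} and \eqref{eq:cal} range over covers that can be exponentially large, so our guarantees are statistical and not computational.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Preliminaries}
We use the margin and uniqueness conditions of \citet{hkmw}.

\begin{assumption}[Margin Condition]\label{a:margin}
The optimal vertex is almost surely unique. Let $\Delta(X)$ be the difference in expected cost between the second-best and best vertices. For some $\alpha\ge0$ and $\gamma>0$, we have $\pr(\Delta(X)\le u)\le(\gamma u/B)^\alpha$ for all $u>0$.
\end{assumption}

Write $\beta=\alpha/(1+\alpha)$ and $\epsilon=\Reg(\best)/B$, with the convention $0^0=1$.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
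Suppose Assumptions~\ref{a:dgp}--\ref{a:margin} hold, and let $r$ be an entropy radius of $\Pi$ with $nr^2\ge\log(17/\delta)$. With probability at least $1-\delta$, the policy \eqref{eq:ierm} satisfies
\begin{equation}\label{eq:main}
\Reg(\hat\pi)\le\Reg(\best)+\tilde CB\Bigg\{r^{\frac{2+2\alpha}{2+\alpha}}+\Big(\frac{\bar A}{n}\Big)^{\frac{1+\alpha}{q+\alpha}}+r\,\epsilon^{\beta/2}+\Big(\frac{\bar A}n\Big)^{1/q}\epsilon^{\beta(1-1/q)}\Bigg\},
\end{equation}
where $\tilde C$ depends only on $\alpha,\gamma,\lambda,\rho_f,\rho_\Sigma$.
\end{theorem}

The proof shows that each of the last two terms in braces is at most $\epsilon$ plus the first two. The bound therefore has the same three parts as \eqref{eq:old}.
\begin{enumerate}
\item \emph{Misspecification Error.} The leading coefficient is one. \citet{hkmw} obtain coefficient two in general, and one when $2(1+\alpha)/\alpha$ is an integer.
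\item \emph{Statistical Complexity.} The radius enters with the same power as in \eqref{eq:old}.
\item \emph{Nuisance Estimation Error.} The exponent $a+a'$ of $\chi_f\chi_\Sigma$ becomes $(1+\alpha)/(q+\alpha)$. By \eqref{eq:qfacts}, this is strictly larger unless $\alpha=0$ and $\rho_f=\rho_\Sigma$. In that one case the earlier exponent is already optimal, by Theorem~\ref{thm:lower}.
\end{enumerate}

\begin{corollary}\label{cor}
Suppose in addition that $\pi^*\in\Pi$, that $\Pi$ has finite Natarajan dimension, and that $A$ is fixed. Under bandit or semi-bandit feedback, with probability at least $1-1/n$,
\[
\Reg(\hat\pi)=\tilde O\Big(n^{-\frac{1+\alpha}{\max(2,q)+\alpha}}\Big).
\]
If $\min(\rho_f,\rho_\Sigma)\le2$, this is the full-feedback IERM rate $\tilde O(n^{-(1+\alpha)/(2+\alpha)})$ of \citet{hkm}.
\end{corollary}

The corollary follows by taking $\delta=1/n$ and $nr^2=\eta\log(2n|\Z^\angle|^2)+\log(17n)$.

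\subsubsection{Minimax Optimality}

\begin{theorem}\label{thm:lower}
Fix $\alpha\ge0$, $A\ge1$, and $\rho_f,\rho_\Sigma\in(0,\infty]$, not both infinite. There are a polytope with two vertices, a class $\Pi$ of two policies, and classes $\FN,\Sc$, none depending on $n$, with the following property. For every $n\ge A$ and every algorithm, some distribution satisfies Assumptions~\ref{a:dgp}--\ref{a:margin} with $B=1$, $\lambda=1/4$, $\gamma=2$, and $\pi^*\in\Pi$, and under it
\[
\Reg(\hat\pi)\ge c\,\max\Big\{n^{-\frac{1+\alpha}{2+\alpha}},\ (A/n)^{\frac{1+\alpha}{q+\alpha}}\Big\}
\]
with probability at least $1/4$. Here $c>0$ depends only on $\alpha,\rho_f,\rho_\Sigma$. The algorithm may randomize and may output any policy, and the feedback may be of either kind.
\end{theorem}

For two policies and fixed $\delta$ we can take $r^2\asymp1/n$. Theorems~\ref{thm:main} and~\ref{thm:lower} then agree up to constants in both $n$ and $A$, apart from the logarithm at $\rho=2$. In particular, the threshold $\min(\rho_f,\rho_\Sigma)\le2$ in Corollary~\ref{cor} is sharp. This is worst-case optimality over classes with the given entropy. Particular classes may allow faster rates, and we make no optimality claim for the two cross terms in \eqref{eq:main}.

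\subsubsection{Suboptimality of Least-Squares Nuisances}
\citet[Remarks 1 and 2]{hkmw} describe fitting $f^*$ and $\Sigma^*$ by least squares, with losses $(C-Z^\top f(X))^2$ and $\|ZZ^\top-\Sigma(X)\|^2$.

\begin{proposition}\label{prop:ls}
Fix $\rho\in(0,\infty)$ and $K\ge2$. For each large $n$, there is a bandit instance with $|\Pi|=2$, $\pi^*\in\Pi$, and $\Delta(X)\ge1/8$ that satisfies Assumptions~\ref{a:dgp} and~\ref{a:class} with $\lambda=1/4$, $A=1$, and $\rho_f=\rho_\Sigma=\rho$. On these instances, $K$-fold doubly robust IERM with least-squares nuisances has regret at least a constant times $n^{-2/(2+\rho)}$, with probability tending to one.
\end{proposition}

These instances satisfy Assumption~\ref{a:margin} for every $\alpha$, so Theorem~\ref{thm:main} gives regret $n^{-1+o(1)}$ on them.

\subsection{Proof of Main Theorem}
Besides Proposition~\ref{prop:eval}, we need two standard tools. The first is a symmetrization bound with a quadratic offset, in the style of \citet{lrs}. The second is a form of Lemma~1 in \citet{hkm}. Both are proved in the appendix.

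\begin{lemma}\label{lem:sym}
Let $g_\pi(x)=G(x,\pi(x))$ for a fixed function $G$ with $|G|\le1$, and fix $\omega\in(0,1]$. With probability at least $1-e^{-L}$, for all $\pi\in\Pi$,
\[
\sum_{i=1}^n\big(g_\pi(X_i)-\E g_\pi\big)\le\omega\sum_{i=1}^n\big(g_\pi(X_i)^2+\E g_\pi^2\big)+5L/\omega .
\]
\end{lemma}

\begin{lemma}\label{lem:margin}
Under Assumption~\ref{a:margin}, $\pr(\pi(X)\ne\pi^*(X))\le(1+\gamma^\alpha)(\Reg(\pi)/B)^\beta$ for all $\pi\in\Pi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regret never exceeds $2B$, so we may assume $r\le1$. Define
\[
\Psi(p)=\frac{\psi(np)}n=\Big(\frac{\bar A}n\Big)^{1/q}p^{1-1/q}+r\sqrt p,\qquad
\bar\epsilon=\epsilon+r^{\frac{2+2\alpha}{2+\alpha}}+\Big(\frac{\bar A}n\Big)^{\frac{1+\alpha}{q+\alpha}},\qquad \bar p=\bar\epsilon^{\,\beta}.
\]
The definition of $\bar\epsilon$ gives $r\le\bar\epsilon^{\,1-\beta/2}$ and $(\bar A/n)^{1/q}\le\bar\epsilon^{\,1-\beta(1-1/q)}$. Hence
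\begin{equation}\label{eq:fixed}
\Psi(\bar p)\le2\bar\epsilon,\qquad \bar p\ge r^{2\alpha/(2+\alpha)}\ge r^2 .
\end{equation}

Let $\Ec=(\Reg(\hat\pi)-\Reg(\best))/B\ge0$ and $p=\pr_X(\hat\pi(X)\ne\best(X))$. Let $k$ be the number of observed contexts on which these two policies differ. Apply Lemma~\ref{lem:sym} to $\ind\{\pi(x)\ne\best(x)\}$ with $\omega=1/2$ to get
\[
k\le3np+20L\lesssim n(p+\bar p).
\]
Next let $g_\pi(x)=f^*(x)^\top(\pi(x)-\best(x))/(2B)$. Since $\hat\pi$ solves \eqref{eq:ierm},
\[
\frac{\Ec}2\le\underbrace{\frac1n\sum_{i=1}^n\big(\E_Xg_{\hat\pi}-g_{\hat\pi}(X_i)\big)}_{(i)}
+\underbrace{\frac1{2Bn}\sum_{i=1}^n(f_i^*-\theta_i)^\top\big(\hat\pi(X_i)-\best(X_i)\big)}_{(ii)} .
\]
Lemma~\ref{lem:sym}, applied to $-g_\pi$ with the deterministic value $\omega=r/\sqrt{\bar p}\le1$, gives
\[
(i)\le\omega(k/n+p)+5r^2/\omega\lesssim r\sqrt{\bar p}\,(1+p/\bar p).
\]
The function $\Psi$ is increasing and concave with $\Psi(0)=0$. Proposition~\ref{prop:eval} therefore gives
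\[
(ii)\lesssim\Psi\big((k+L)/n\big)\lesssim\Psi(\bar p)(1+p/\bar p).
\]
So, with probability at least $1-17e^{-L}\ge1-\delta$,
\begin{equation}\label{eq:basic}
\Ec\lesssim\Psi(\bar p)\,(1+p/\bar p).
\end{equation}

Applying Lemma~\ref{lem:margin} to $\hat\pi$ and $\best$ yields $p\lesssim(\Ec+\epsilon)^\beta+\epsilon^\beta\lesssim\Ec^\beta+\bar p$. Thus
\[
\Ec\lesssim\Psi(\bar p)\big(1+(\Ec/\bar\epsilon)^\beta\big).
\]
By \eqref{eq:fixed}, this implies $\Ec/\bar\epsilon\lesssim1+(\Ec/\bar\epsilon)^\beta$. Since $\beta<1$, we get $\Ec\lesssim\bar\epsilon$, and substituting back gives $\Ec\lesssim\Psi(\bar p)$.

If $\bar\epsilon\le2\epsilon$, then $\Psi(\bar p)\le2\Psi(\epsilon^\beta)$, and $\Psi(\epsilon^\beta)$ is the sum of the last two terms in \eqref{eq:main}. Otherwise $\Psi(\bar p)\le2\bar\epsilon\le4(\bar\epsilon-\epsilon)$, and $\bar\epsilon-\epsilon$ is the sum of the first two.
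\end{proof}

\section{Extension: Standard IERM with General Critical Radii}\label{sec:ext}

The margin accelerates the nuisance term even without calibration. In that version the nuisance estimates do not depend on $\Pi$, and the policy class can be measured exactly as in \citet{hkmw}.

Split the data into $K\ge2$ equal folds. For each fold $j$, compute $\hat f^{(-j)}$ and $\hat\Sigma^{(-j)}$ by \eqref{eq:pilot} on the other folds, placing all of those observations in $I_1$ and taking $L=\log(8K/\delta)$. Score the observations of fold $j$ by \eqref{eq:dr} and solve \eqref{eq:ierm}. With $\Theta=1+2/\lambda$, define
\[
\mathcal G^{(-j)}=\Big\{o\mapsto\frac{\zeta\,\theta(o;\hat f^{(-j)},\hat\Sigma^{(-j)})^\top(\pi(x)-\best(x))}{2B\Theta}:\ \pi\in\Pi,\ \zeta\in[0,1]\Big\}.
\]
The local Rademacher complexity is $\mathcal R_m(\mathcal G,u)=\E\sup_{g\in\mathcal G,\|g\|_2\le u}|m^{-1}\sum_{i\le m}\sigma_ig(O_i)|$, where the $\sigma_i$ are independent uniform signs and $\|g\|_2^2=\E g(O)^2$.

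\begin{theorem}\label{thm:ext}
Suppose Assumptions~\ref{a:dgp}--\ref{a:margin} hold, with fixed covers in the supremum norm over $\X$. Let $\tilde r\in(0,1)$ satisfy $\mathcal R_{n/K}(\mathcal G^{(-j)},\tilde r)\le\tilde r^2$ almost surely for all $j$, and
\[
3n\tilde r^2/(64K)\ge\max\{\log\log_2(1/\tilde r),\ \log(4K/\delta)\}.
\]
With probability at least $1-\delta$, the resulting policy satisfies \eqref{eq:main} with $(r,q,\bar A)$ replaced by $(\tilde r,\ 1/(a+a'),\ A)$.
\end{theorem}

Thus the nuisance exponent in \eqref{eq:old} is multiplied by $(1+\alpha)/(1+\alpha(a+a'))$, which exceeds one for every $\alpha>0$. When $\rho_f=\rho_\Sigma$, this simpler method already matches Theorem~\ref{thm:lower}.

\section{Conclusions}\label{sec:conc}
We have determined the worst-case price of estimating nuisance functions in CLO under partial feedback, in terms of the margin and the entropy of the two nuisance classes. The price falls as the margin improves, and it does not affect the regret exponent when either class has exponent at most two. Attaining it requires control of where the nuisance errors lie, which least squares does not provide. It remains open whether comparable local accuracy can be computed efficiently for broad function classes, and whether the cross terms under misspecification are optimal.

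\appendix
\section{Omitted Proofs}

\subsection{Section~\ref{sec:method} Omitted Proofs}
Throughout this subsection we condition on the contexts.

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
The errors $e_i=\|\hat h_i-h_i^*\|$ are at most $2$, which settles the case $\varrho=\infty$. Let $\varrho<\infty$. The pairs $(Q_i,R_i)$ are independent, $0\preceq Q_i\preceq\mathrm{Id}$, and $\E Q_i\succeq(\lambda/3)\mathrm{Id}$. The residuals $R_i-Q_ih_i^*$ are centered and have norm at most $2$.

\emph{Step I: Concentration.} There are at most $\exp(2At^{-\varrho})$ tests at scale $t$, and $\exp(-t^{-\varrho})$ is summable over dyadic $t$. By Hoeffding's inequality and a union bound, there is a constant $c_1$ such that, with probability at least $1-e^{-L}$, every test at every scale satisfies
\[
\Big|\sum_i\langle\phi_i,R_i-Q_ih_i^*\rangle\Big|\le c_1\sqrt{m(\phi)L_t},\qquad
\sum_i\langle\phi_i,Q_i\phi_i\rangle\ge\frac{\lambda m(\phi)}3-c_1\sqrt{m(\phi)L_t}.
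\]
On this event, the objective \eqref{eq:pilot} is at most $c_1$ at $h^*$ and at most $c_1+1$ at $\hat h$.

\emph{Step II: Counting large errors.} Fix a dyadic $t$. Take $g,g'\in\Nc_t$ within $t$ of $\hat h$ and $h^*$, respectively. Let $\phi$ be their test and $m=m(\phi)$. Since each $Q_i$ is positive semidefinite,
\begin{align*}
(2c_1+1)\sqrt{mL_t}&\ge\sum_i\langle\phi_i,Q_i(\hat h_i-h_i^*)\rangle
\ge\sum_i\|g_i-g_i'\|\langle\phi_i,Q_i\phi_i\rangle-2tm\\
&\ge\frac{9t}\lambda\Big(\frac{\lambda m}3-c_1\sqrt{mL_t}\Big)-2tm
\ge tm-\frac{9c_1}\lambda\sqrt{mL_t}.
\end{align*}
Hence $m\lesssim L_t/t^2$. If $e_i>11t/\lambda$, then $\|g_i-g_i'\|>9t/\lambda$ and so $\phi_i\ne0$. Therefore
\begin{equation}\label{eq:count}
\#\{i:e_i>11t/\lambda\}\le m(\phi)\lesssim(At^{-\varrho}+L)/t^2 .
\end{equation}

\emph{Step III: Summation.} Let $e_{(j)}$ be the $j$th largest error. If it is positive, choose a dyadic $t$ with $11t/\lambda<e_{(j)}\le22t/\lambda$. Then \eqref{eq:count} gives $j\lesssim At^{-2-\varrho}+Lt^{-2}$. Together with $e_{(j)}\le2$, this yields
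\[
e_{(j)}\lesssim(A/j)^{1/(2+\varrho)}+\min\{1,\sqrt{L/j}\}.
\]
So $e_{(j)}^\ell\lesssim(A/j)^{\ell/(2+\varrho)}+\sqrt{L/j}$ for $\ell=1,2$. Sum over $j\le k$, using $\ell/(2+\varrho)<1$.
\end{proof}

The next lemma concerns the simpler class $\Hc$, so that $L_u=Au^{-\rho}+L$.

\begin{lemma}[Localized Chaining]\label{lem:chain}
Fix $v\in\Vc$ and $\hat h\in\Hc$. Let $(\xi_i)_{i\in J_v}$ be independent random functions, centered at every argument, with $\xi_i(\hat h_i)=0$ and Lipschitz constants $\lesssim1$. With probability at least $1-e^{-3L}$,
\[
\Big|\sum_{i\in J_v}\xi_i(h_i)\Big|\lesssim\psi(k_v)+\|h-\hat h\|_v^2\qquad\text{for all }h\in\Nc_{t_v}.
\]
\end{lemma}

\begin{proof}
Write $k=k_v$, $t=t_v$, $x=A/k<1$, and $\xi(h)=\sum_{i\in J_v}\xi_i(h_i)$. Let $s$ be the largest dyadic number at most $x^a$. By \eqref{eq:qfacts} and $a\rho=1-2a$,
\begin{equation}\label{eq:scales}
t\le s,\qquad As^{-\rho}\asymp ks^2\asymp kx^{2a}\le kx^{1/q}\le\psi(k).
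\end{equation}
Hoeffding's inequality and a union bound give an event of probability at least $1-e^{-3L}$ on which the following hold. First,
\[
|\xi(g)|\lesssim\|g-\hat h\|_v\sqrt{L_s}\qquad\text{for all }g\in\Nc_s .
\]
Second, for all dyadic $u\in[t,s)$ and all $g\in\Nc_u$, $g'\in\Nc_{2u}$ within $3u$ of each other,
\[
|\xi(g)-\xi(g')|\lesssim u\sqrt{kL_u}.
\]

Given $h\in\Nc_t$, pick a class member within $t$ of it. For each dyadic $u\in[t,s]$, let $g^u\in\Nc_u$ be within $u$ of that member, with $g^t=h$. Since $\|g^s-\hat h\|_v\le2\sqrt k$ and $\|g^s-h\|_v\le2s\sqrt k$, \eqref{eq:scales} gives
\[
|\xi(g^s)|\lesssim\|g^s-\hat h\|_v^2+As^{-\rho}+\sqrt{kL}\lesssim\|h-\hat h\|_v^2+\psi(k).
\]
The increments along the chain add up to at most a constant times
\[
\sqrt{kL}+\sqrt{kA}\sum_{u\in[t,s)\text{ dyadic}}u^{1-\rho/2}.
\]
It remains to bound the second term by a constant times $\psi(k)$.
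\begin{itemize}
\item If $\rho<2$, it is $\lesssim kx^{1/2}s^{1-\rho/2}\asymp kx^{2a}=kx^{1/q}$.
\item If $\rho>2$, then $t\asymp x^{(1-2a')/\rho}$, and it is $\lesssim kx^{1/2}t^{1-\rho/2}\asymp ktx^{a'}\asymp kx^{1/q}$.
\item If $\rho=2$, there are $\lesssim\log(en)$ scales because $t\ge1/(2n)$. The term is $\lesssim\sqrt{k\bar A}$, and $q=2$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
Consider one rotation of the folds. Put $y^*=W^*$ in Case I and $y^*=f^*$ in Case II, so that $y^*$ is feasible in \eqref{eq:cal}. For $v\in\Vc$, fix $h^v\in\Nc_{t_v}$ within $t_v$ of $h^*$. This choice depends only on the contexts.

\emph{Step I: Initial estimates.} Apply Lemma~\ref{lem:pilot} to both classes, and use $\|\hat W_i-W_i^*\|\le\lambda^{-2}\|\hat\Sigma_i-\Sigma_i^*\|$. By \eqref{eq:scales} and the definition of $t_v$, with probability at least $1-2e^{-L}$, all $v\in\Vc$ satisfy
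\begin{equation}\label{eq:init}
\|h^*-\hat h\|_v^2+\|h^v-\hat h\|_v^2+t_v\sum_{i\in J_v}\|\hat y_i-y_i^*\|\lesssim\psi(k_v).
\end{equation}

\emph{Step II: The true nuisance has a bounded objective.} Condition on the set $I_1$ and its data, and suppose \eqref{eq:init} holds. The other indices are assigned to $I_2$ or $I_3$ by independent fair coins. In Case I, $T_v(y^*,h)=\sum_i\xi_i(h_i)$, where
\[
\xi_i(z)=\ind\{i\in I_3\}\,v_i^\top(I-W_i^*M_i)(\hat f_i-z).
\]
These functions satisfy the hypotheses of Lemma~\ref{lem:chain}, because $\E M_i=\Sigma_i^*$ for $i\notin I_1$.

In Case II, $T_v(y^*,h)=\sum_i\zeta_i(h_i)$, where
\[
\zeta_i(S)=v_i^\top\hat W_i(\hat\Sigma_i-S)\big(\ind\{i\in I_3\}f_i^*-\ind\{i\in I_2\}\hat W_iU_i\big).
\]
For $i\notin I_1$ we have $\E U_i=\Sigma_i^*f_i^*$, and so
\[
\E\zeta_i(S)=\tfrac12\,v_i^\top\hat W_i(\hat\Sigma_i-S)\hat W_i(\hat\Sigma_i-\Sigma_i^*)f_i^* .
\]
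By \eqref{eq:init}, $\sum_i|\E\zeta_i(h_i)|\lesssim\|h-\hat h\|_v^2+\psi(k_v)$. The functions $\xi_i=\zeta_i-\E\zeta_i$ satisfy the hypotheses of Lemma~\ref{lem:chain}.

In both cases, Lemma~\ref{lem:chain}, a union bound over $\Vc$, and \eqref{eq:init} show that \eqref{eq:cal} is $\lesssim1$ at $y^*$, outside a further event of probability $e^{-L}$. The same is then true at the minimizer $\tilde y$. Using \eqref{eq:init} again, for all $v\in\Vc$,
\begin{equation}\label{eq:after}
|T_v(\tilde y,h^v)|+|T_v(y^*,h^v)|+t_v\sum_{i\in J_v\cap I_3}\|\tilde y_i-y_i^*\|\lesssim\psi(k_v).
\end{equation}

\emph{Step III: Error of the scores.} Let $D_v=\sum_{i\in I_3}v_i^\top(\theta_i-f_i^*)$. All sums in this step run over $I_3$. In Case I,
\begin{align*}
D_v={}&T_v(\tilde y,h^v)+\sum v_i^\top(W_i^*-\tilde y_i)M_i(h_i^v-f_i^*)\\
&+\sum v_i^\top(I-W_i^*M_i)(h_i^v-f_i^*)+\sum v_i^\top\tilde y_i(U_i-M_if_i^*).
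\end{align*}
The first two terms are $\lesssim\psi(k_v)$ in absolute value, by \eqref{eq:after}. The third has independent, bounded, centered summands given the folds. The same holds for the fourth given the folds, the data in $I_1$, and $(M_i)_{i\in I_3}$, since these determine $\tilde y$. By Hoeffding's inequality and a union bound, both are $\lesssim\sqrt{k_vL}$ in absolute value for all $v\in\Vc$, with probability at least $1-2e^{-L}$.

In Case II, condition on the folds and on the data in $I_1\cup I_2$. These determine $\tilde y$. The conditional mean of $D_v$ is
\[
\sum v_i^\top(I-\hat W_i\Sigma_i^*)(\tilde y_i-f_i^*)
=T_v(\tilde y,h^v)-T_v(y^*,h^v)+\sum v_i^\top\hat W_i(h_i^v-\Sigma_i^*)(\tilde y_i-f_i^*).
\]
Its absolute value is $\lesssim\psi(k_v)$ by \eqref{eq:after}. By Hoeffding's inequality, $D_v$ deviates from this mean by $\lesssim\sqrt{k_vL}$ for all $v\in\Vc$, with probability at least $1-e^{-L}$.

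\emph{Step IV: All pairs of policies.} Each rotation fails with probability at most $5e^{-L}$. Adding the three rotations gives
\[
\Big|\sum_{i=1}^nv_i^\top(\theta_i-f_i^*)\Big|\lesssim\psi(k_v)\qquad\text{for all }v\in\Vc .
\]
The same bound holds for contrasts with $k_v\le A$, because the scores are bounded and then $k_v\le\psi(k_v)$. Replacing $\pi,\pi'$ by their approximants in $\Pi_0$ alters at most $2L$ summands and gives a contrast with $k_v\le k+2L$. The claim follows because $\psi$ is increasing and concave, $\psi(0)=0$, and $\psi(L)\ge L$.
\end{proof}

\subsection{Section~\ref{sec:theory} Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Let
\[
F=\sup_{\pi\in\Pi}\Big\{\omega\sum_i\big(g_\pi(X_i)-\E g_\pi\big)-\omega^2\sum_i\big(g_\pi(X_i)^2+\E g_\pi^2\big)\Big\}.
\]
Introduce independent copies $X_i'$ and uniform signs $\sigma_i$. By Jensen's inequality and symmetry,
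\[
\E e^F\le\E\sup_{\pi\in\Pi}\exp\Big\{\omega\sum_i\sigma_i\big(g_\pi(X_i)-g_\pi(X_i')\big)-\omega^2\sum_i\big(g_\pi(X_i)^2+g_\pi(X_i')^2\big)\Big\}.
\]
Condition on the $2n$ contexts. Replacing $\pi$ by its approximant from Definition~\ref{def:r} changes the exponent by at most $(2\omega+\omega^2)L\le3L$. For a fixed approximant, the expectation over the signs is at most one, since $\cosh z\le e^{z^2/2}$. Hence $\E e^F\le e^{4L}$, and Markov's inequality gives $\pr(F>5L)\le e^{-L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
For all $u>0$, we have $\pr(\pi(X)\ne\pi^*(X))\le\Reg(\pi)/u+(\gamma u/B)^\alpha$. Take $u=B(\Reg(\pi)/B)^{1/(1+\alpha)}$. If $\Reg(\pi)=0$, the probability is zero by uniqueness.
\end{proof}

\paragraph{A family of two-action instances.}
Both lower bounds use $\X=[0,1]\cup\{2\}$ and $\Z=\mathrm{conv}\{\mathbf e_1,\mathbf e_2\}\subset\mathbb R^2$, with $Z\in\{\mathbf e_1,\mathbf e_2\}$. Bandit and semi-bandit feedback then coincide. A triple $(b,\mu,\tau)$ of functions with $|b|\le1/2$ and $|\mu|+|\tau|\le1$ specifies
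\[
\pr(Z=\mathbf e_1\mid X)=\frac{1+b}2,\qquad \Sigma^*=\frac12\mathrm{diag}(1+b,1-b),\qquad f^*=\frac12(\mu+\tau,\ \mu-\tau)^\top .
\]
Given $X$, the coordinates of $Y$ take values $\pm1/2$, independently of each other and of $Z$. Assumption~\ref{a:dgp} holds with $\lambda=1/4$. The gap is $\Delta=|\tau|$, and $\mathbf e_2$ is optimal when $\tau>0$. Put $s_Z=Z_1-Z_2$ and $s_C=2C$. Given $X$, these two signs have joint probabilities
\begin{equation}\label{eq:pmf}
\tfrac14(1+s_Zb)\big(1+s_C(\mu+s_Z\tau)\big)=\tfrac14\big[1+s_Zb+s_C(\mu+b\tau)+s_Zs_C(\tau+b\mu)\big].
\end{equation}
Let $\sigma_1,\sigma_2,\dots$ now denote the Rademacher functions on $[0,1]$. Under the uniform distribution, they are independent uniform signs.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step I: The classes.} Let $(\varrho_f,\varrho_\Sigma)$ equal $(\rho_f,\rho_\Sigma)$ if $\rho>2$, and $(\rho,\rho)$ otherwise. Put $\kappa=1/\varrho_f+1/\varrho_\Sigma$ and $\varrho'=\max(\varrho_f,\varrho_\Sigma)$. In both cases \eqref{eq:q} gives $1+2/\varrho'=\kappa q$. For $j\ge4$, let
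\[
u_j=2^{-1-j/\varrho_f},\qquad w_j=2^{-1-j/\varrho_\Sigma},\qquad N_j=\lfloor\exp(A2^j)/8\rfloor .
\]
All our triples equal $(0,0,1/2)$ at $x=2$. On $[0,1]$, those of level $j$ are
\begin{equation}\label{eq:triples}
(w_j\sigma_l,\ \mp u_j\sigma_l,\ \pm u_jw_j),\quad l\le N_j,\qquad\text{and}\qquad(0,\ 0,\ \pm2^{-1-j/\rho}).
\end{equation}
Let $\FN$ and $\Sc$ consist of the corresponding nuisances over all levels. Let $\Pi$ contain the two vertex-valued policies that choose $\mathbf e_2$ at $x=2$ and are constant on $[0,1]$.

Call the triple that vanishes on $[0,1]$ the center. Level $j$ has at most $\exp(A2^j)/2$ members, and their cost functions are uniformly within $u_j$ of the center's. If $\rho_f<\infty$, a $t$-cover of $\FN$ consists of the center and all levels with $u_j>t$. These levels have $2^j\le t^{-\rho_f}$, so the cover has at most $\exp(At^{-\rho_f})$ elements. The same argument with $w_j$ applies to $\Sc$. Thus Assumption~\ref{a:class} holds.

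For a triple with gap $g$ on $[0,1]$, let $X$ be uniform on $[0,1]$ with probability $p=g^\alpha$, and equal to $2$ otherwise. Assumption~\ref{a:margin} then holds with $\gamma=2$.

\emph{Step II: Reduction to testing.} The regret of a policy depends on the triple only through $\tau$. For any policy, the regrets under $\tau=g$ and $\tau=-g$ on $[0,1]$ add up to at least $pg$. Suppose $\bar P_+$ and $\bar P_-$ are mixtures of sample laws with these two values of $\tau$, at total variation distance at most $1/2$. Then one mixture, and hence one of its components, gives probability at least $1/4$ to the event $\Reg(\hat\pi)\ge g^{1+\alpha}/2$.

Let $P_0$ be the law of one observation under the center, with the same distribution of $X$. Total variation is at most $\sqrt{\chi^2}/2$, so it suffices to show $\chi^2(\bar P_\pm\,\|\,P_0^n)\le1/4$.

\emph{Step III: The nuisance term.} Take the smallest $j\ge4$ with $2^{j\kappa(q+\alpha)}\ge n/A$. Then $g=u_jw_j=2^{-j\kappa}/4\gtrsim(A/n)^{1/(q+\alpha)}$. Let $\bar P_\pm$ be the uniform mixture over $l\le N_j$ of the sample laws from the first family in \eqref{eq:triples}. These triples have $\tau+b\mu=0$ on $[0,1]$. By \eqref{eq:pmf}, the likelihood ratio of one observation with respect to $P_0$ is
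\[
\Lambda_l=1+\ind\{X\in[0,1]\}\,\sigma_l(X)\big[s_Zw_j\mp s_Cu_j(1-w_j^2)\big].
\]
So $\E_0\Lambda_l\Lambda_{l'}=1$ for $l\ne l'$, and $\E_0\Lambda_l^2\le1+p(u_j^2+w_j^2)$. The choice of $j$ and the identity $1+2/\varrho'=\kappa q$ give
\[
np(u_j^2+w_j^2)\le\tfrac12\,n\,2^{-j(\kappa\alpha+2/\varrho')}\le A2^{j-1}.
\]
Consequently $\chi^2(\bar P_\pm\,\|\,P_0^n)\le\exp(A2^{j-1})/N_j\le16e^{-8}<1/4$.

\emph{Step IV: The statistical term.} Use the second family in \eqref{eq:triples}, with $g=2^{-1-j/\rho}$ and the smallest $j\ge4$ such that $ng^{2+\alpha}\le1/8$. Then $g\gtrsim n^{-1/(2+\alpha)}$. Each of the two sample laws has $\chi^2$-divergence $(1+pg^2)^n-1\le e^{1/8}-1<1/4$ from $P_0^n$.

Choosing whichever of Steps III and IV gives the larger bound proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Let $w=n^{-1/(2+\rho)}/20$ and $N=\lfloor\exp(w^{-\rho})\rfloor-1$. Note that $w^{-\rho}\ge400nw^2$ and that $nw^2$ grows polynomially in $n$. Let $X=2$ with probability $w^2$, and let $X$ be uniform on $[0,1]$ otherwise. The classes consist of the nuisances of the true triple and of $N$ decoys:
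\[
\begin{array}{lcc}
 & \text{on }[0,1] & \text{at }x=2\\
\text{truth} & (0,\ 0,\ 1/2) & (1/2,\ -1/2,\ 1/8)\\
\text{decoy }l\le N & (w\sigma_l,\ w\sigma_l,\ 1/2) & (0,\ 0,\ 0).
\end{array}
\]
Each class has a $t$-cover of size $2$ when $t\ge w$, and of size $N+1$ otherwise. So Assumption~\ref{a:class} holds with $A=1$. The two policies choose $\mathbf e_2$ on $[0,1]$ and differ at $x=2$.

Up to constant factors, the two losses are $(s_C-\mu-s_Z\tau)^2$ and $(s_Z-b)^2$. Fix one loss and one training set. With probability tending to one, at least $n/3$ training contexts lie in $[0,1]$ and at most $2nw^2$ equal $2$. Let $\varepsilon_i$ be the residuals of the truth on $[0,1]$. Their magnitudes take at most two values, each at least $1/2$. The loss of decoy $l$ minus that of the truth is at most
\[
-2w\sum_{i:X_i\in[0,1]}\varepsilon_i\sigma_l(X_i)+3nw^2,
\]
which is negative if the sum is at least $2nw$.

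Condition on which contexts lie in $[0,1]$ and on the residuals. The variables $\sigma_l(X_i)$ are then independent uniform signs. Some $m\ge n/6$ residuals share a magnitude, and the remaining ones contribute a nonnegative amount with probability at least $1/2$. By the method of types, a sum of $m$ signs takes any attainable value $z$ with probability at least $(m+1)^{-1}e^{-z^2/m}$. For large $n$, there is an attainable $z\in[4nw,5nw]$. So each decoy's sum reaches $2nw$ with probability at least $e^{-150nw^2}/(2n+2)$, independently over $l$. Since $N\ge e^{400nw^2}-2$, some decoy beats the truth with probability tending to one.

Hence, with probability tending to one, all $2K$ least-squares fits are decoys. At $x=2$ we then have $\hat f=0$ and $\hat\Sigma=I/2$, so $\theta^\top(\mathbf e_1-\mathbf e_2)=s_Zs_C$. By \eqref{eq:pmf}, this variable has mean $1/8-1/4<0$. By the law of large numbers, IERM chooses $\mathbf e_1$ at $x=2$ with probability tending to one. Its regret is then $w^2/8$.
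\end{proof}

\subsection{Section~\ref{sec:ext} Omitted Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Fix a training set, which has at least $n/2$ points, and a class with exponent $\varrho<\infty$. The tests are now fixed functions on $\X$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-e^{-L}$, every test at every scale satisfies
\[
n\,\pr_X(\phi(X)\ne0)\lesssim m(\phi)+L_t .
\]
Steps I and II of the proof of Lemma~\ref{lem:pilot} apply unchanged. The test built there has $m(\phi)\lesssim L_t/t^2$, and it is nonzero at every $x\in\X$ where the error exceeds $11t/\lambda$. Hence, for all dyadic $t$,
\[
\pr_X\big(\|\hat h(X)-h^*(X)\|>11t/\lambda\big)\lesssim\frac{At^{-\varrho}+L}{nt^2}.
\]
Over both classes and all folds, the failure probability is at most $4Ke^{-L}=\delta/2$.

Inverting this bound as in Step III of that proof, the upper $u$-quantile of the error is
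\[
\lesssim\min\Big\{1,\ \Big(\frac A{nu}\Big)^{1/(2+\varrho)}+\sqrt{\frac L{nu}}\Big\}.
\]
This also holds trivially when $\varrho=\infty$. By a union bound, the upper $2u$-quantile of the product of the two errors is $\lesssim(A/(nu))^{a+a'}+\sqrt{L/(nu)}$. The integral of a nonnegative variable over an event of probability $p$ is at most the integral of its upper quantile function over $(0,p)$. Since $a+a'<1$, every $E\subseteq\X$ of probability $p$ therefore satisfies
\begin{equation}\label{eq:localbias}
\E_X\big[\ind\{X\in E\}\,\|\hat f(X)-f^*(X)\|\,\|\hat\Sigma(X)-\Sigma^*(X)\|\big]\lesssim(A/n)^{a+a'}p^{1-a-a'}+\sqrt{pL/n}.
\end{equation}

Under the stated conditions on $\tilde r$, Lemma~2 of \citet{hkmw} says the following. For each $j$, with probability at least $1-\delta/(2K)$, the average over fold $j$ of every $g\in\mathcal G^{(-j)}$ differs from its mean by at most $6\tilde r(\|g\|_2+\tilde r)$.

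Define $\Ec$ and $p$ as in the proof of Theorem~\ref{thm:main}. The member of $\mathcal G^{(-j)}$ with $\pi=\hat\pi$ and $\zeta=1$ has $\|g\|_2\le\sqrt p$. Combine the optimality of $\hat\pi$, the deviation bound just quoted, \eqref{eq:bias}, and \eqref{eq:localbias} with $E=\{\hat\pi\ne\best\}$. Since $L\le n\tilde r^2$, with probability at least $1-\delta$,
\[
\Ec\lesssim(A/n)^{a+a'}p^{1-a-a'}+\tilde r\sqrt p+\tilde r^2 .
\]
Define $\Psi$ and $\bar p$ with $(\tilde r,1/(a+a'),A)$ in place of $(r,q,\bar A)$. The right side is $\Psi(p)+\tilde r^2$, so \eqref{eq:basic} follows from concavity and \eqref{eq:fixed}. The argument after \eqref{eq:basic} is deterministic and applies verbatim.
\end{proof}

\end{document}
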